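# Accuracy Limits of Reduced Tracking Dynamics in a Weakly Driven Continuous Attractor Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking in a continuous attractor neural network (CANN) is usually described by a few collective variables. We determine how accurate any such description can be for the noiseless Gaussian network of Fung, Wong and Wu, when the stimulus strength $\alpha$ tends to zero at a fixed number $n$ of variables. For stimuli moving at trackable speeds, the smallest worst-case error of a system of $n$ differential equations is $\alpha^2 2^{-n^2/2}/\sqrt{n!}$ for the bump profile and $\alpha^2 4^{-n^2}/n!$ for its center of mass. For stimuli jumping arbitrarily often within a window shorter than $\sqrt3$ interaction ranges, the errors are $\alpha/\sqrt{n!}$ and $\alpha/n!$. All four laws are proved from above and below, up to factors $e^{O(n)}$. In both settings one variable attains the best possible order in $\alpha$, and predicting the position alone asymptotically takes half as many variables as predicting the whole profile.

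---

A theory of a recurrent network becomes useful when it replaces the activities of many neurons by a few variables. Continuous attractor neural networks (CANNs) are especially well suited to this [1–3]. They support a localized bump of activity that can rest anywhere, and a weak stimulus displaces the bump while changing its shape only slightly. The position of the bump is therefore a natural first variable [4].

Fung, Wong and Wu [5,6] extended this picture to a hierarchy of approximations. For a solvable CANN, they added the height, width, skewness and higher distortions of the bump, represented by harmonic oscillator functions. They proposed that any desired accuracy can be reached by raising the order. Three questions remain: 1) how accurate a description with $n$ variables can be, if the variables and their equations are chosen freely; 2) whether the oscillator hierarchy attains this limit; and 3) how much is saved if only the position has to be predicted.

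In this Letter we answer these questions for the same network, in the limit of weak stimuli and without noise. We treat stimuli that move at trackable speeds and stimuli that jump within a bounded window. In each case we prove lower bounds for all reduced models, including nonlinear ones, and construct models that match them.

The synaptic input $U(x,t)$ and firing rate $r(x,t)$, with $x\in\mathbb R$, obey

$$
\begin{aligned}
\tau\,\partial_tU&=-U+\frac{\rho J}{\sqrt{2\pi}\,a}\int dx'\,e^{-(x-x')^2/2a^2}r(x',t)+\alpha U_0e^{-(x-z_0(t))^2/4a^2},\\
r&=\frac{U^2}{1+k\rho\int dx\,U^2}.
\end{aligned}\tag{1}
$$

Here $z_0(t)$ is the stimulus position. We fix $0<k<k_c=\rho J^2/(8\sqrt{2\pi}a)$ and denote by $U_0$ the height of the stable bump at $\alpha=0$. The linearized interaction kernel $F$ has eigenvalues $\lambda_0=1-\sqrt{1-k/k_c}$ and $\lambda_j=2^{1-j}$ for $j\ge1$ [5].

We take $a=\tau=1$ and set $u=U/U_0$, $\phi_y(x)=e^{-(x-y)^2/4}$, $\phi=\phi_0$ and $\kappa=1-\lambda_0/2$. Inner products and norms refer to $L^2(dx/\sqrt{2\pi})$. Then Eq. (1) becomes

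$$
\partial_tu=-u+\frac{Q(u,u)}{B(u)}+\alpha\phi_{z_0},\tag{2}
$$

where $Q(f_1,f_2)=\pi^{-1/2}\phi^2*(f_1f_2)$ and $B(u)=1-\kappa+\kappa\|u\|^2$. Initially the network is in the steady state $(1+O(\alpha))\phi$ produced by a stimulus at the origin. As in [5], the position of the bump is its center of mass, $Z=\int xu\,dx/\int u\,dx$.

By a *reduced model with $n$ variables* we mean a system

$$
\dot{\mathbf q}=\mathbf f(\mathbf q,z_0,\dot z_0),\qquad \mathbf q\in\mathbb R^n,\tag{3}
$$

with a fixed initial value and a locally Lipschitz right-hand side, whose solutions exist for all time. For jumping stimuli the argument $\dot z_0$ is omitted. The model predicts $u$ or $Z$ through an arbitrary function of $(\mathbf q,z_0)$, and every part of it may depend on $\alpha$.

The error of a model is the supremum of $\|u-\hat u\|$, or of $|Z-\hat Z|$, over all times and all stimuli in a given class. Let $E_n^U$ and $E_n^Z$ be the infima of these errors over all models. We write $E_n\simeq\alpha^p\epsilon_n$ if

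$$
C^{-n}\epsilon_n\le\liminf_{\alpha\to0}\frac{E_n}{\alpha^p}\le\limsup_{\alpha\to0}\frac{E_n}{\alpha^p}\le C^n\epsilon_n\qquad\text{for every }n\ge1,\tag{4}
$$

where $C$ depends only on $k/k_c$ and the class of stimuli.

Since $F$ is not symmetric, we describe distortions by two dual families, defined through

$$
\sum_{j\ge0}y^je_j=e^{y^2/6}\phi_y,\qquad \sum_{j\ge0}\frac{y^j}{j!}\psi_j=\sqrt{\tfrac32}\,e^{-x^2/2+3xy-3y^2}.\tag{5}
$$

The functions $e_0,\dots,e_m$ span the same space as the first $m+1$ oscillator functions. We have $\langle\psi_i,e_j\rangle=\delta_{ij}$, and $\psi_j$ is a left eigenfunction of $F$ for $j\ge1$. A stimulus at distance $s$ has the expansion

$$
\phi_s=\sum_{j\ge0}p_j(s)e_j,\qquad p_j(s)=s^je^{-s^2/6}.\tag{6}
$$

We put $g=p_1$. This function increases on $[-\sqrt3,\sqrt3]$ and has maximum $\sqrt{3/e}$.

Now write $u(x+z(t),t)=\phi(x)+\alpha W(x,t)$, fixing $z$ by $\langle\psi_1,W\rangle=0$. Let $s=z_0-z$, $b_j=\langle\psi_j,W\rangle$, $A=1-F$ and $P=1-e_1\langle\psi_1,\cdot\rangle$. The exact dynamics is (see Appendix)

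$$
\dot z=\frac{\alpha g(s)+\alpha^2D(W)/B(u)}{1+\alpha(b_0-b_2/3)},\qquad Z=z+\frac{\alpha M_1(W)}{1+\alpha M_0(W)},\tag{7}
$$

$$
\dot W=-AW+P\phi_s+\dot z\,P\partial_xW+\alpha P\mathcal N_\alpha(W).\tag{8}
$$

Here $D(W)=\langle\psi_1,Q(W,W)\rangle$ and $M_i(W)=\int x^iW/\int\phi$. The term $\alpha^2\mathcal N_\alpha(W)$ is what remains of $Q/B$ after subtracting $\phi+\alpha FW$. When $W=\sum_{j\ne1}b_je_j$ with at most exponentially growing coefficients,

$$
D(W)=\sum_{j\ge2}\frac{b_jb_{j+1}}{6^jj!},\qquad M_1(W)=\sum_{i\ge1}\frac{b_{2i+1}}{6^ii!}.\tag{9}
$$

We can now state the results.

*1) Stimuli that move:* Fix $0<V<\sqrt{3/e}$. Consider all stimuli with $z_0(0)=0$ and $\dot z_0=\alpha w(t)$, where $w$ is piecewise continuous and $|w|\le V$. For this class we prove

$$
\boxed{\;E_n^U\simeq\alpha^2\,\frac{2^{-n^2/2}}{\sqrt{n!}},\qquad E_n^Z\simeq\alpha^2\,\frac{4^{-n^2}}{n!}.\;}\tag{10}
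$$

In particular, no fixed number of variables gives an error $o(\alpha^2)$, even for the position. The obstruction is that each distortion mode retains a differently weighted average of the past velocity. These averages are independent, but they become very similar as the relaxation rates $1-\lambda_j$ approach 1. Up to $e^{O(n)}$, the factor $2^{-n^2/2}$ is the product $\lambda_1\cdots\lambda_n$.

The order $\alpha^2$ is reached with one variable. Define

$$
b_j(s)=\frac{p_j(s)}{1-\lambda_j}\quad(j\ge2),\qquad b_0(s)=\frac1{1-\lambda_0}\Big[p_0(s)-2\kappa\sum_{i\ge1}\frac{b_{2i}(s)}{24^ii!}\Big],\tag{11}
$$

and let $W_0(s)=\sum_{j\ne1}b_j(s)e_j$. With all coefficients evaluated at $z_0-\hat z$, and $\hat z(0)=0$, the model

$$
\frac{d\hat z}{dt}=\frac{\alpha g+\alpha^2D(W_0)}{1+\alpha(b_0-b_2/3)},\qquad \hat Z=\hat z+\alpha M_1(W_0),\qquad \hat u(\cdot+\hat z)=\phi+\alpha W_0\tag{12}
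$$

has error $O(\alpha^2)$ for all time.

The master equations of [5], truncated at an odd order $m$ as in [6], behave differently. Take a constant speed $\alpha w$ with $0<w\le V$, and consider their steady solutions with bounded lag and distortions of size $O(\alpha)$. As $\alpha\to0$, any limiting lag solves

$$
w=se^{-s^2/8}\sum_{i=0}^{(m-1)/2}\frac{(-s^2/24)^i}{i!}.\tag{13}
$$

The true limiting lag solves $w=g(s)$, and the two equations have no common root. The sum converges quickly, which is consistent with the good fits reported in [5]. At fixed order, however, the error in the lag does not vanish with $\alpha$. Equation (12) gains two powers of $\alpha$, and Eq. (10) shows that no further power can be gained.

*2) Stimuli that jump:* Fix $0<L<\sqrt3/2$. Consider all piecewise constant $z_0(t)\in[-L,L]$, with finitely many jumps in bounded time intervals but no limit on their rate. For this class we prove

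$$
\boxed{\;E_n^U\simeq\frac{\alpha}{\sqrt{n!}},\qquad E_n^Z\simeq\frac{\alpha}{n!}.\;}\tag{14}
$$

Jumps can excite the modes independently. The profile bound is attained within the span of the first $n$ oscillator functions, so for this task the shapes chosen in [5] are optimal.

The position bound comes from the products $b_jb_{j+1}$ in Eq. (9). A sequence of jumps can create a distortion that a given model fails to record. A second sequence, exciting the neighboring mode, converts it into a displacement of order $\alpha^2$. Repeating the two steps accumulates an error of order $\alpha$.

In summary, Eqs. (10) and (14) give the number of variables needed to bring the leading error coefficient down to $\epsilon$. As $\epsilon\to0$, this number is asymptotic to the following values.

| Stimulus | Profile | Position |
|---|---|---|
| moving, error $\epsilon\alpha^2$ | $\sqrt{2\log_2(1/\epsilon)}$ | $\tfrac12\sqrt{2\log_2(1/\epsilon)}$ |
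| jumping, error $\epsilon\alpha$ | $2\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ | $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ |

Although translation is the only neutral mode, discarding all predictions except the position saves just a factor of two.

Several ingredients come from earlier work. The model, its spectrum and the program of adding distortion modes are due to [5,6]. Projection on the left null vector, which gives the leading drift $\alpha g$, is standard [7,8]. Equation (12) is analogous to second-order phase reductions of oscillators [9]. Other low-dimensional descriptions of CANNs treat stationary profiles [10] and driven droplets [11]. We know of no earlier lower bound on the accuracy of general reduced models of a CANN.

The use of the Borsuk–Ulam theorem against continuous encodings follows DeVore, Howard and Micchelli [12]. For linear systems, optimal reduction is governed by Hankel singular values [13,14], and this theory guided our treatment of the position for moving stimuli. Widths have also been applied to nonlinear reduced models [15] and to nonlinear control systems [16]. Imitating a mixture of inputs by rapid switching is the classical device of relaxed controls [17].

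Finally, we note the scope of the results. The rates depend on the Gaussian interactions and the quadratic firing rate, and we do not claim them for other CANNs. The limit $\alpha\to0$ is taken first, so the behavior as $n\to\infty$ at fixed $\alpha$ remains open, as does the exponential factor in Eq. (4). The lower bounds for jumps use switching rates that grow with $n$, although they do not depend on $\alpha$.

## Appendix: Mathematical Derivations

Throughout, $\alpha$ is small. The positive constants $c,C$ depend only on $k/k_c$ and on $V$ or $L$. Estimates are uniform in time and in the stimulus, and $O_n$ allows dependence on $n$. The errors $E_n$ are nonincreasing in $n$. It therefore suffices to prove Eqs. (10) and (14) for large $n$ and to give one-variable models of the stated order in $\alpha$.

We use two standard facts.

- *Borsuk–Ulam theorem* [18]. A continuous map from the sphere of any norm on $\mathbb R^N$ to $\mathbb R^{N-1}$ takes equal values at some pair $\pm\xi$.
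- *Gauss quadrature* [19]. For a finite positive measure $\omega$ of infinite support on a compact interval, the $m$-point Gauss rule has distinct nodes in that interval. Its error on a smooth function $Y$ is at most $\frac{\sup|Y^{(2m)}|}{(2m)!}\min_p\int p^2d\omega$, where $p$ ranges over monic polynomials of degree $m$.

*Modes and stability.* Let $X^i$ be the Hilbert space of functions whose derivatives up to order $i$, multiplied by $1+x^2$, lie in $L^2$. Put $X=X^0$. The functionals $M_0,M_1$ are bounded on $X$. By Young's inequality, $Q$ is bounded from $X\times L^2$ to every $X^i$. Since $\|u\|/B(u)$ is bounded, Eq. (2) has a global solution in every $X^i$.

The linearization $Ff=2Q(\phi,f)-2\kappa\langle\phi,f\rangle\phi$ is Hilbert–Schmidt on $L^2$ and on $X$. Gaussian integration gives

$$
Q(\phi_y,\phi_{y'})=e^{-(y-y')^2/8}\phi_{(y+y')/2},\qquad \langle\phi,\phi_y\rangle=e^{-y^2/8},\qquad\langle\psi_j,\phi_y\rangle=p_j(y).\tag{15}
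$$

Comparing powers of $y$, we obtain $\langle\psi_i,e_j\rangle=\delta_{ij}$ and

$$
Fe_0=\lambda_0e_0,\qquad Fe_j=\lambda_je_j-2\kappa\gamma_je_0\quad(j\ge1),\qquad\sum_j\gamma_jy^j=e^{y^2/24}.\tag{16}
$$

The $e_j$ have dense span, so $F^*\psi_j=\lambda_j\psi_j$ for $j\ge1$.

For $e(y)=e^{y^2/6}\phi_y$ we also have $\langle\psi_1,Q(e(y),e(y'))\rangle=\frac12(y+y')e^{yy'/6}$ and $M_1(e(y))=ye^{y^2/6}$. These identities give Eq. (9). For complex $y$, both generating functions in Eq. (5) have norm at most $Ce^{C|y|^2}$. Cauchy's estimate at $|y|=\sqrt{j+1}$ yields

$$
\|e_j\|_{X^2}\le C^{j+1}/\sqrt{j!},\qquad\|\psi_j\|\le C^{j+1}\sqrt{j!}.\tag{17}
$$

This justifies all the mode expansions below.

By Eq. (16), $F$ is triangular in the oscillator basis. If a generalized eigenvector of $F^*$ has its first nonzero coordinate at index $j$, its eigenvalue is $\lambda_j$. Thus $F$ has no other nonzero eigenvalues, and 1 is algebraically simple. It follows that

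$$
\|e^{-tA}P\|\le Ce^{-ct}\tag{18}
$$

on $X$. Duhamel's formula and the smoothing property of $F$ extend this to $X^1$ and $X^2$. Below, $A^{-1}$ acts on the range of $P$.

We also need stability under a small transport term. If $R(t)\in PX^1$ and $\sup|v(t)|$ is small enough, then

$$
\dot R=-AR+vP\partial_xR+H\quad\Longrightarrow\quad\sup\|R\|_X\le C\big(\|R(0)\|_X+\sup\|H\|_X\big).\tag{19}
$$

To prove this, work on a finite time interval. The operators $FP\partial_x$ and $(1-P)\partial_x$ are bounded on $X$. Applying $F$ to the equation and using Eq. (18) gives

$$
\sup\|FR\|_X\le C\big(\|R(0)\|_X+\sup|v|\sup\|R\|_X+\sup\|H\|_X\big).
$$

Next write $\dot R=-R+v\partial_xR+[FR-v(1-P)\partial_xR+H]$. Since $|\langle R,\partial_xR\rangle_X|\le\|R\|_X^2$, the energy estimate bounds $\sup\|R\|_X$ by an expression of the same form. Absorbing the term containing $v$ proves Eq. (19).

*Equation of motion.* Substitute $u(\cdot+z)=\phi+\alpha W$ in Eq. (2). Pairing with $\psi_1$ gives the velocity in Eq. (7), because $\phi'=-e_1$, $\psi_1'=\psi_0-\psi_2/3$ and $\langle\psi_1,Q(\phi,W)\rangle=0$. Applying $P$ gives Eq. (8). The implicit function theorem continues $z(t)$ as long as $\alpha W$ is small.

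Choose $0<S<\sqrt3$ with $g(S)>V$ in the moving case, or $S>2L$ in the jumping case. While $W$ is bounded, $\dot z=\alpha g(s)+O(\alpha^2)$. For moving stimuli, $\dot s$ then points inward at $s=\pm S$. For jumping stimuli, $\dot z$ points inward at $z=\pm(S-L)$. While $|s|\le S$, Eq. (19) bounds $\|W\|_X$ by a fixed constant plus $O(\alpha)$. A continuity argument therefore gives $|s|\le S$ and $\|W\|_X\le C$ for all time. The same inward-pointing argument confines the lag in each model below.

Since $g'\ge c$ near $[-S,S]$, positions can be compared using

$$
\dot d=-\alpha\beta(t)d+\alpha H(t),\ \ \beta\ge c\quad\Longrightarrow\quad|d(t)|\le e^{-c\alpha t}|d(0)|+\alpha\int_0^te^{-c\alpha(t-t')}|H(t')|\,dt'.\tag{20}
$$

*Expansion for moving stimuli.* By Eq. (16), $W_0(s)=A^{-1}P\phi_s$. Define

$$
W_1=A^{-1}P[g\,\partial_xW_0+\mathcal N_0(W_0)],\qquad\Phi=-\partial_sW_0=\sum_{j\ne1}\varphi_j(s)e_j.
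$$

For $j\ge2$, we have $\varphi_j=-s^{j-1}(j-s^2/3)e^{-s^2/6}/(1-\lambda_j)$. Put $\sigma=w-g(s)$ and let

$$
\dot\eta=-A\eta+\sigma\Phi(s),\qquad\eta(0)=0.\tag{21}
$$

By Eq. (18), $\eta$ is bounded in $X^1$.

Since $\dot s=\alpha\sigma+O(\alpha^2)$, the remainder $R=W-W_0-\alpha(W_1+\eta)$ satisfies the equation in (19) with $v=\dot z$ and $H=O(\alpha\|R\|_X+\alpha^2)$. The initial state solves $AW=\phi+\alpha\mathcal N_\alpha(W)$, so $R(0)=O(\alpha^2)$. Hence $R=O(\alpha^2)$. In particular, $z$ satisfies the differential equation in (12) up to $O(\alpha^3)$. Equation (20) then proves the accuracy claimed for that model.

Expanding Eq. (7) one order further gives

$$
\dot z=\alpha g+\alpha^2g_1+\alpha^3(g_2+\mathcal L_s\eta)+O(\alpha^4).
$$

The functions $g_1,g_2$ and the bounded linear functional $\mathcal L_s$ are smooth in $s$. With $g_3=\mathcal L_sA^{-1}\Phi$, Eq. (21) implies

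$$
\mathcal L_s\eta=\sigma g_3-\frac{d}{dt}\big(\mathcal L_sA^{-1}\eta\big)+O(\alpha).
$$

Thus $s-\alpha^3\mathcal L_sA^{-1}\eta$ satisfies, up to $O(\alpha^4)$, the closed equation

$$
\frac{d\hat s}{dt}=\alpha\big[1-\alpha^2g_3(\hat s)\big]\big[w-g(\hat s)\big]-\alpha^2g_1(\hat s)-\alpha^3g_2(\hat s),\qquad\hat s(0)=0.\tag{22}
$$

By Eq. (20), $s-\hat s=O(\alpha^3)$. Consequently, for smooth functions $Z_1,Z_2$,

$$
\begin{aligned}
u(\cdot+z_0-\hat s)&=\phi+\alpha W_0(\hat s)+\alpha^2[W_1(\hat s)+\eta]+O(\alpha^3),\\
Z&=z_0-\hat s+\alpha Z_1(\hat s)+\alpha^2[Z_2(\hat s)+M_1(\eta)]+O(\alpha^3).
\end{aligned}\tag{23}
$$

*Upper bounds in Eq. (10).* We spend one variable on $\hat s$. The other $m=n-1$ variables start at zero and approximate $\eta$ or $M_1(\eta)$ in Eq. (23).

For the profile, put $\mu_1=\lambda_0$ and $\mu_j=\lambda_j$ for $j\ge2$. Let $\Pi_j=\prod_{i=1}^j(F-\mu_i)$. With input $q_0=w-g(\hat s)$, use the chain

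$$
\dot q_j=-(1-\mu_j)q_j+q_{j-1}\quad(1\le j\le m),\qquad\hat\eta=\sum_{j=1}^mq_j\Pi_{j-1}\Phi(\hat s).
$$

Then $|q_j|\le C$, and a telescoping sum gives

$$
\Big(\frac d{dt}+A\Big)(\eta-\hat\eta)=q_m\Pi_m\Phi(\hat s)+O_n(\alpha).
$$

By Eq. (16), $(F-\lambda_j)(F-\lambda_0)e_j=0$. Hence $\Pi_m$ annihilates $e_0,e_2,\dots,e_m$, and $\|\Pi_me_j\|_X\le C\lambda_2\cdots\lambda_m\|e_j\|_X$ for $j>m$. Equations (17) and (18) yield

$$
\|\eta-\hat\eta\|\le C^n2^{-n^2/2}/\sqrt{n!}+O_n(\alpha).
$$

For the position, put $\nu_i=\lambda_{2i+1}=4^{-i}$ and $Y(\nu,t)=\int_0^te^{-(1-\nu)t'}\sigma(t-t')\,dt'$. Since $\dot s=O(\alpha)$, Eqs. (9) and (21) give

$$
M_1(\eta)=-\sum_{i\ge1}\omega_i(\hat s)Y(\nu_i,t)+O(\alpha),\qquad\omega_i=-\frac{\varphi_{2i+1}}{6^ii!}.\tag{24}
$$

The weights are even in $s$, positive for $0<|s|\le S$, and at most $C^i/i!$. Let $x_l(s)$ and $\varpi_l(s)$ be the nodes and weights of the $m$-point Gauss rule for $\sum_i\omega_i(s)\delta_{\nu_i}$. They are smooth for $s\ne0$. Use

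$$
\dot q_l=-(1-x_l(\hat s))q_l+w-g(\hat s),
$$

and approximate $M_1(\eta)$ by $-\sum_l\varpi_l(\hat s)q_l$.

The nodes vary at rate $O_n(\alpha)$, so $q_l=Y(x_l(\hat s),t)+O_n(\alpha)$. On $[0,1/4]$ we have $|\partial_\nu^{2m}Y|/(2m)!\le C(4/3)^{2m}$. Taking $p(\nu)=\prod_{i\le m}(\nu-\nu_i)$ bounds the quadrature error by

$$
C^m(\nu_1\cdots\nu_m)^2\sum_{i>m}\omega_i\le C^n4^{-n^2}/n!.
$$

To keep the model Lipschitz at $s=0$, use the nodes $x_l(s_n)$ and zero weights when $|s|<s_n$. This costs $O(s_n^2)$, which is below the last bound for small enough $s_n>0$.

*Lower bounds in Eq. (10).* Let $N=n+3$. For $\xi\in\mathbb R^N$ with $\sum_l|\xi_l|=V/2$, define

$$
f(t)=\sum_{l=0}^{N-1}\xi_l\frac{t^le^{-t}}{l!},\qquad\tilde f(\lambda)=\int_0^\infty e^{-(1-\lambda)t}f(t)\,dt=\sum_l\frac{\xi_l}{(2-\lambda)^{l+1}}.
$$

Both $\sup|f|$ and $\int|f|$ are at most $V/2$. For $\vartheta\in\{1/2,1/4\}$ we claim

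$$
\max_{1\le i\le N}|\tilde f(\vartheta^i)|\ge c^N\vartheta^{N^2/2}.\tag{25}
$$

Indeed, the points $x_i=(2-\vartheta^i)^{-1}\in[1/2,1]$ satisfy $|x_i-x_j|\ge\vartheta^{\min(i,j)}/8$. Therefore $\prod_{j\ne i}|x_i-x_j|\ge8^{-N}\vartheta^{N^2/2}$. The absolute values of the coefficients of each Lagrange polynomial for these points sum to at most $16^N\vartheta^{-N^2/2}$. Interpolating $\sum_l\xi_lx^l$ proves Eq. (25).

Now fix any model and set $t_1=\alpha^{-2}$. Take $w(t)=V/2+f(t_1-t)$ before $t_1$, and $w=V/2$ afterwards. The map

$$
\xi\longmapsto(\mathbf q,z_0,\hat s)(t_1)\in\mathbb R^{N-1}
$$

is continuous, so it agrees at some pair $\pm\xi$. For these two stimuli, the model's predictions coincide at all $t\ge t_1$, and so do $z_0$ and $\hat s$. Write $\Delta$ for the difference between the two true solutions. For $t\ge t_1$, Eq. (23) gives

$$
\|\Delta u\|=\alpha^2\|\Delta\eta\|+O(\alpha^3),\qquad\Delta Z=\alpha^2M_1(\Delta\eta)+O(\alpha^3).
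$$

Let $s_*\in(0,S)$ solve $g(s_*)=V/2$. By Eq. (20), both lags equal $s_*+O(\alpha)$ for $t\ge t_1/2$. Hence, in $X$ and uniformly for $t\ge0$,

$$
\Delta\eta(t_1+t)=2\int_0^\infty f(t')e^{-(t+t')A}\Phi(s_*)\,dt'+O(\alpha).\tag{26}
$$

For $j\ge2$, this gives $\langle\psi_j,\Delta\eta(t_1)\rangle=2\varphi_j(s_*)\tilde f(\lambda_j)+O_j(\alpha)$, where $|\varphi_j(s_*)|\ge c^j$. Equations (17) and (25), with $\vartheta=1/2$, imply

$$
\|\Delta\eta(t_1)\|\ge c^n2^{-n^2/2}/\sqrt{n!}-O_n(\alpha).
$$

For the position, we test the subsequent motion against $f$ itself:

$$
\int_0^\infty f(t)\,\Delta Z(t_1+t)\,dt=-2\alpha^2\sum_{i\ge1}\omega_i(s_*)\tilde f(\nu_i)^2+O(\alpha^3).
$$

There is no cancellation, since $\omega_i(s_*)\ge c^i/i!$. Equation (25) with $\vartheta=1/4$ gives

$$
\sup_{t\ge t_1}|\Delta Z|\ge\alpha^2c^n4^{-n^2}/n!-O(\alpha^3).
$$

In each case the model errs by at least half the difference on one of the two stimuli. This proves Eq. (10).

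*Upper bounds in Eq. (14).* By Eq. (20), the model $d\hat z/dt=\alpha g(z_0-\hat z)$, with $\hat u=\phi_{\hat z}$ and $\hat Z=\hat z$, has error $O(\alpha)$.

By Eq. (19), $W$ is within $O(\alpha)$ of the solution of $\dot W^{\rm lin}=-AW^{\rm lin}+P\phi_s$ starting at $\phi/(1-\lambda_0)$. From now on, $b_j$ denotes the coefficients of $W^{\rm lin}$. They obey

$$
\dot b_j=-(1-\lambda_j)b_j+p_j(s)-2\kappa\,\delta_{j0}\sum_{i\ge2}\gamma_ib_i\qquad(j\ne1),\tag{27}
$$

and $|b_j|\le C^{j+1}$. Equation (7) becomes

$$
\begin{aligned}
\dot z&=\alpha g(s)+\alpha^2\big[D(W^{\rm lin})-g(s)(b_0-b_2/3)\big]+O(\alpha^3),\\
Z&=z+\alpha M_1(W^{\rm lin})+O(\alpha^2).
\end{aligned}\tag{28}
$$

Our models use these equations, without the remainders, with $s$ replaced by $z_0-\hat z$. This replacement changes $W^{\rm lin}$ by at most $C\sup|z-\hat z|$. If a model evaluates the resulting bracket with error at most $\epsilon$, Eq. (20) gives

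$$
\sup|z-\hat z|\le C\alpha\big(\epsilon+\sup|z-\hat z|+\alpha\big).
$$

Hence $|z-\hat z|\le C\alpha(\epsilon+\alpha)$.

For the profile, keep $\hat z,b_0,b_2,\dots,b_m$ with $m=n-1$, and drop the higher modes. By Eqs. (16) and (17), the errors in the bracket and in $W^{\rm lin}$ are at most $C^n/\sqrt{n!}$, as required.

For the position, truncating $D$ at mode $m$ costs only $C^m/m!$. The higher modes otherwise enter through two sums $\sum_{j>m}d_jb_j$, with $d_j=\gamma_j$ or $d_j=M_1(e_j)$. Let $(\mathcal Tf)(t)=\int_0^te^{t'-t}f(t')\,dt'$, which does not increase the supremum norm. Equation (27) gives

$$
\sum_{j>m}d_jb_j=\sum_{l\ge0}\mathcal T^{l+1}h_l(s),\qquad h_l=\sum_{j>m}d_j\lambda_j^lp_j,\qquad|h_l|\le C2^{-ml}.
$$

Let $\Lambda=\lceil\log_2m\rceil$. The first $\Lambda$ terms sum to the variable $q_0$ of the chain $\dot q_l=-q_l+q_{l+1}+h_l(s)$, where $0\le l<\Lambda$, $q_\Lambda=0$ and the initial values vanish. The remaining terms total at most $Cm^{-m}$.

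Thus $m+1+2\Lambda$ variables give a position error of at most $\alpha C^m/m!+O_n(\alpha^2)$. Choosing $m=n-O(\log n)$ proves the bound.

*Lower bounds in Eq. (14).* We first construct stimuli that drive prescribed modes. Let $K=2n$ and $y_i=iL/K$ for $|i|\le K$. Let $\bar p_j$ be the average of $p_j$ over these points, so that $\bar p_1=0$. There is a number $\delta=c^n$ with the following property. For $\xi=(\xi_2,\dots,\xi_K)$ with $\max|\xi_j|\le\delta$, there are probabilities $\pi_i$, affine in $\xi$, such that

$$
\sum_i\pi_ip_1(y_i)=0,\qquad\sum_i\pi_ip_j(y_i)=\bar p_j+\xi_j\quad(2\le j\le K).\tag{29}
$$

To see this, perturb the uniform weights at $y_1,\dots,y_K$ and restore the total mass at $y_0=0$. After the factors $y_ie^{-y_i^2/6}$ are removed, Eq. (29) is a Vandermonde system. The absolute values of the coefficients of its $i$th Lagrange polynomial sum to at most

$$
\frac{(2K/L)^{K-1}}{(i-1)!\,(K-i)!}\le C^K.
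$$

The weights therefore stay positive when $\delta=c^n$ with $c$ small.

*Playing the pattern $\xi$* means dividing time into cells of length $h$, with $1/h$ an integer, and visiting each $y_i$ in turn for a time $h\pi_i$ in every cell. The state of any model then depends continuously on $\xi$.

For any succession of patterns, $\chi(t)=\int_0^tg(z_0)\,dt'$ vanishes at cell boundaries and satisfies $|\chi|\le h$. Applying Eq. (20) to $z-\alpha\chi$ shows that $\zeta=z/\alpha$ is bounded. We may therefore replace $s$ by $z_0$ in Eq. (27), at a cost $O(\alpha)$ in $X$. After this replacement $|b_j|\le2$ for $j\ge2$, since $L<1$. Integration by parts shows that replacing $p_j(z_0)$ by its cell average changes $b_j$ by $O(h)$, uniformly in $j\ge2$. In this averaged system, playing $\xi$ rather than zero during $[0,1]$ adds $\xi_j\theta_j(t)$ to $b_j$, where

$$
\theta_j(t)=\int_0^{\min(t,1)}e^{-(1-\lambda_j)(t-t')}\,dt'.
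$$

For $j>K$, we define $\xi_j$ by the second relation in Eq. (29), so that $|\xi_j|\le2$.

Let $\Sigma$ be the set of patterns supported on $2\le j\le n+2$ with $\max|\xi_j|=\delta$. It is a sphere in $\mathbb R^{n+1}$. From any reachable model state, some pair $\pm\xi\in\Sigma$, played for unit time, therefore leads to identical model states. Whenever two stimuli are compared below, we set $z_0=0$ from the time of comparison onward, so that the predictions also agree.

For the profile, apply this at time zero and choose $l$ with $|\xi_l|=\delta$. Since $z=O(\alpha)$,

$$
\langle\psi_l,\Delta u(1)\rangle=2\alpha\xi_l\theta_l(1)+O(\alpha h)+O_n(\alpha^2).
$$

For small $h$, Eq. (17) gives $\|\Delta u(1)\|\ge\alpha c^n/\sqrt{n!}-O_n(\alpha^2)$.

For the position, we build two stimuli, I and II, in rounds of integer length $T$. The model states will agree at the end of every round. The first round plays the zero pattern for both stimuli. In each later round, choose $\pm\xi\in\Sigma$ and $l$ as above, starting from the common model state. With signs $\epsilon_1,\epsilon_2$ still to be chosen, play:

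1. the pattern $\epsilon_1\xi$ during $[0,1]$;
2. the pattern whose only nonzero entry is $\epsilon_2\delta$, at index $l+1$, during $[1,2]$;
3. the zero pattern during $[2,T]$.

The two stimuli use opposite values of $\epsilon_1$ and the same value of $\epsilon_2$. Their model states therefore agree again at the end of the round.

At the end of each round, $b_j=\bar p_j/(1-\lambda_j)+O(h+e^{-T/2})$ for all $j\ge2$. Within a round, $\zeta$ varies by $O(h+\alpha T)$. Also $\int g(z_0)(b_0-b_2/3)\,dt=O(Th)$, by integration by parts. Integrating Eq. (28) over one of the later rounds thus gives

$$
\zeta\longmapsto\zeta+\alpha\big[\mathcal D-\Gamma\zeta+O(\mathcal E)\big],\qquad\mathcal E=T(h+e^{-T/2}+\alpha T).\tag{30}
$$

Here $\Gamma=\int_0^Tg'(z_0)\,dt$ lies in $[0,T]$ and is affine in $(\epsilon_1,\epsilon_2)$. The quantity $\mathcal D$ is the integral of $D$ along the averaged solution starting at $b_j=\bar p_j/(1-\lambda_j)$.

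By Eq. (9), $\mathcal D$ is a quadratic polynomial in the two signs. Its coefficient of $\epsilon_1\epsilon_2$ is

$$
\Xi=\frac{\delta}{6^ll!}\int_1^T\theta_{l+1}(t-1)\Big[\xi_l\theta_l(t)+\frac{\xi_{l+2}\theta_{l+2}(t)}{6(l+1)}\Big]dt+O\Big(\frac1{K!}\Big).\tag{31}
$$

The remainder comes from the modes beyond $K$ and is uniform in $T$. Since $|\xi_{l+2}|\le|\xi_l|=\delta$ and $0\le\theta_{l+2}\le\theta_l$, the integral has absolute value at least $c\delta$. As $l\le n+2$ and $K=2n$, for large $n$ we obtain

$$
|\Xi|\ge\varepsilon_n:=c^n/n!.
$$

Summing over the four choices of signs gives

$$
\sum_{\epsilon_1,\epsilon_2}\epsilon_1\epsilon_2\,(\mathcal D-\Gamma\zeta_{\rm I})=4\Xi.
$$

For some $\epsilon_2$, the two choices of $\epsilon_1$ therefore give values of $\mathcal D-\Gamma\zeta_{\rm I}$ that differ by at least $2\varepsilon_n$. Assign the choice with the larger value to stimulus I. By Eq. (30), the separation $d=\zeta_{\rm I}-\zeta_{\rm II}$ increases during the round by at least

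$$
\alpha\,(2\varepsilon_n-\Gamma_{\rm II}\,d-C\mathcal E).
$$

Choose $T=O(n\log n)$, then $h$, and then $\alpha$, so that $C\mathcal E\le\varepsilon_n/(2T)$. Starting from zero, $d$ gains at least $\alpha\varepsilon_n/2$ per round until it exceeds $\varepsilon_n/T$. At the end of that round, $M_1(\Delta W^{\rm lin})=O(\mathcal E)$. Equation (28) gives

$$
\Delta Z\ge\frac{\alpha\varepsilon_n}{2T}\ge\frac{\alpha c^n}{n!},
$$

with a smaller $c$. This proves Eq. (14).

*Derivation of Eq. (13).* Let $v_j$ be the oscillator functions, and let $P_m$ project orthogonally onto $v_0,\dots,v_m$. The truncation in [6] retains these components of the input and of the distortion $\alpha W$. It imposes the equations for the components $0,\dots,m-1$, the constraint $M_1(W)=0$, and the velocity equation for the center of mass.

At a steady solution with $\alpha\to0$, the component equations say that $-AW+P_m\phi_s-we_1$ is a multiple of $v_m$. The velocity equation says that $M_1$ vanishes on it. Since $M_1(v_m)\ne0$ for odd $m$, the function itself vanishes. Pairing with $\psi_1$ gives $w=\langle\psi_1,P_m\phi_s\rangle$.

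The coefficient of $s^j$ in $e^{s^2/8}\phi_s$ is a multiple of $v_j$. Hence $e^{s^2/8}w$ equals the Taylor polynomial of degree $m$ of $e^{s^2/8}g(s)=se^{-s^2/24}$, which is Eq. (13). By Eq. (20), the true lag is eventually within $O(\alpha)$ of the root of $g(s)=w$ in $(0,S)$. That root cannot solve Eq. (13), because the Taylor remainder of $e^{-x}$ is nonzero for every $x>0$.
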